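# The price of adaptation to smoothness for randomly truncated and scaled Gaussian series priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider priors obtained from a centred Gaussian series by a random truncation and one random multiplicative scale, none of which depends on the sample size $n$. In the white noise model we determine what it costs to remove the logarithm from their contraction rate. Suppose that the Gaussian coefficients are independent and that the posterior contracts at a rate $o((n/\log n)^{-B/(1+2B)})$ on the unit Sobolev ball of smoothness $B$. Then, whatever the variances and the hyperprior, its worst-case radius on the unit ball of smoothness $\beta<B$ is infinitely often at least
$$(1+2\beta)^{1/(2+4\beta)}\Big(\frac{2B-O(\sqrt B)}{n}\Big)^{\beta/(1+2\beta)}.$$
For fixed $\beta$ and large $B$, the prior of van Waaij and van Zanten with geometric truncation attains this bound up to the $O(\sqrt B)$ term. For dependent coefficients, half of the bound remains valid. We also find the exact asymptotic radius of their prior in the cases where it carries a logarithm. Finally, we show that other variances replace $\log n$ by an arbitrarily slowly diverging sequence, for all $\beta$ at once.

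## 1 Introduction

Truncating a random series at a random level is one of the simplest ways to build a prior that adapts to the smoothness of an unknown function. Contraction rates for such priors can be found in Zhao (2000), Arbel et al. (2013) and Shen and Ghosal (2015), among others. In applications the series is usually also multiplied by a random scale, see for instance van der Meulen et al. (2014). The standard conjugate specification is
$$J\sim\text{geometric or Poisson},\qquad s^2\sim\text{inverse gamma},\qquad f=s\sum_{j\le J}\xi_j\psi_j,\quad \xi_j\sim N(0,j^{-1-2\alpha}),\tag{1.1}$$
with all variables independent and $(\psi_j)$ an orthonormal basis.

Van Waaij and van Zanten (2017) proved that (1.1) gives the rate $(n/\log n)^{-\beta/(1+2\beta)}$ for every Sobolev smoothness $\beta>0$. They removed the logarithm when $J$ is geometric and $\beta\le\alpha+1/2$. This raises three questions. Is the logarithm really present in the other cases? Is anything lost by simply taking $\alpha$ very large? Can other variances or other hyperpriors do better?

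The closest known lower bounds concern a prescribed family of priors with a single hyperparameter. For polynomially decaying variances without truncation, Szabó et al. (2013) showed that learning the scale stops being rate-optimal beyond $\alpha+1/2$. A related effect for splines goes back to Wahba (1985), and Agapiou and Savva (2024) give upper bounds for $p$-exponential coefficients. Rousseau and Szabó (2017) determined the order of the rate, up to arbitrarily slowly varying factors, when either the truncation, the scale or the regularity is learned. Their results include the logarithmic loss for truncated series with identically distributed coefficients, see also Rousseau and Szabó (2020). Castillo et al. (2014) proved a logarithmic loss for randomly rescaled heat kernel priors. Recently, Norets and Petterson (2026, Section 8) pointed out that the logarithms in their bounds for a truncated Gaussian series, in a conditional density model, have no matching lower bound.

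In this paper we optimize over all variance sequences and all joint hyperpriors on $(s,J)$ that do not depend on $n$, and we identify the leading constant. We work in the white noise model. In the normalization of Section 2, beating the logarithmic rate at smoothness $B$ forces the effective sample size at each fixed lower smoothness down to about $n/(2B)$, along a subsequence. The prior (1.1) with geometric $J$ and $\alpha=B-1/2$ loses no more than this, to first order as $B\to\infty$. It therefore makes an asymptotically optimal trade between range and accuracy among all priors of this form with independent Gaussian coefficients.

We also show that (1.1) does incur the logarithm when $J$ is Poisson or $\beta>\alpha+1/2$, and we compute its coefficient. On the other hand, slightly superpolynomial decay of the variances reduces the loss at every smoothness to an arbitrarily slowly diverging factor. Superpolynomial decay was used earlier by Agapiou and Castillo (2024), together with heavy-tailed coefficients, to adapt up to logarithmic factors.

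The main observation behind the lower bound is that every variance sequence has an explicit signal that it fails to see. If $\bar v_j$ is the smallest of the first $j$ variances, this signal has squared coefficients $n^{-1}(j-1)\log(\bar v_{j-1}/\bar v_j)$. When it is observed without noise, no value of $(s,J)$ has a larger marginal likelihood than the zero function. Adaptation to smoothness $B$ forces $\bar v_j$ to decay essentially as fast as $j^{-2B}$, and this makes the unseen signal large.

The paper is arranged as follows. Section 2 describes the priors and Section 3 contains the main results. Section 4 gives consequences for fixed signals and for diffusions. The proofs are in Sections 5–7.

## 2 Prior model

Fix an orthonormal basis $(\psi_j)$ of $L^2[0,1]$. We write $\|\cdot\|$ for the $L^2$-norm and identify $f$ with its coefficient sequence $(f_j)$. The space $H^\beta$ consists of the $f$ with $\|f\|_\beta^2=\sum j^{2\beta}f_j^2<\infty$, and $S^\beta$ is its closed unit ball. Throughout, $q=1+2\beta$.

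Let $(\xi_j)$ be a centred Gaussian sequence such that $(\xi_1,\dots,\xi_k)$ has a nonsingular covariance matrix $\Sigma_k$ for every $k$. Let $\mu$ be any probability measure on $(0,\infty)\times\{0,1,\dots,\infty\}$. We consider the prior $\Pi$ given by
$$\theta=(s,J)\sim\mu\ \text{ independently of }(\xi_j),\qquad f=s\sum_{j\le J}\xi_j\psi_j.\tag{2.1}$$
The value $J=\infty$ is allowed only if $\sum E\xi_j^2<\infty$. Neither $\mu$ nor the law of $(\xi_j)$ may depend on $n$. We call $\Pi$ *diagonal* if the $\xi_j$ are independent, and then denote their variances by $v_j$. These need not be monotone.

We observe $dX_t=f_0(t)\,dt+n^{-1/2}dW_t$ for $t\in[0,1]$, where $W$ is a Brownian motion. The *worst-case radius* $r_n(\beta)$ is the infimum of the $r$ for which
$$E_{f_0}\Pi(\|f-f_0\|\le r\mid X)\ge1/2\tag{2.2}$$
for all $f_0\in S^\beta$. Put
$$\rho_n(\lambda)=c_\beta(\lambda/n)^{\beta/q},\qquad c_\beta=q^{1/(2q)}\in(1,1.21),$$
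and define the *loss factor* $\Lambda_n(\beta)$ by $r_n(\beta)=\rho_n(\Lambda_n(\beta))$. Thus $n/\Lambda_n(\beta)$ is an effective sample size. A bounded loss factor means contraction at the minimax rate, and $\Lambda_n(\beta)\asymp\log n$ corresponds to the rate $(n/\log n)^{-\beta/q}$. We will often use the identity
$$n\rho_n(\lambda)^2=\lambda\,(qn/\lambda)^{1/q}.\tag{2.3}$$

## 3 Main results

The first theorem shows that any gain in order over the logarithmic rate at one smoothness level is paid for at all lower levels.

**Theorem 3.1.** *For every $\beta>0$ there is a constant $C$, depending only on $\beta$, with the following property. Let $\Pi$ be of the form (2.1), and suppose that $\Lambda_n(B)=o(\log n)$ for some $B>\beta$.*

*(i) If $\Pi$ is diagonal, then $\limsup_n\Lambda_n(\beta)\ge2B-C\sqrt B$.*

*(ii) In general, $\limsup_n\Lambda_n(\beta)\ge2^{-q/\beta}(2B-C\sqrt B)$.*

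*(iii) If $\Pi$ is diagonal with $v_j=j^{-1-2\alpha}$, then $B\le\alpha+1/2$.*

The proof is in Section 5. The factor $2^{-q/\beta}$ in (ii) amounts to a factor $1/2$ in the radius. We do not know whether dependence can actually improve on (i). Part (iii) says that no choice of $\mu$ moves the threshold $\alpha+1/2$.

The second theorem concerns the prior (1.1) itself. Let $\nu=0$ if $J$ is geometric and $\nu=1$ if $J$ is Poisson, and set
$$\kappa=\frac{(2\beta-2\alpha-1)_++2\nu}{1+2\beta}.$$

**Theorem 3.2.** *Let $\Pi$ be the prior (1.1), and let $\alpha,\beta>0$.*

*(i) If $J$ is geometric, $\beta\le\alpha+1/2$ and $\alpha\ge4$, then $\limsup_n\Lambda_n(\beta)\le2\alpha+C\sqrt\alpha$, where $C$ depends only on $\beta$ and the laws of $s$ and $J$.*

*(ii) If $J$ is Poisson or $\beta>\alpha+1/2$, then $\Lambda_n(\beta)/\log n\to\kappa>0$. Equivalently,*
$$r_n(\beta)\sim c_\beta\Big(\frac{\kappa\log n}{n}\Big)^{\beta/(1+2\beta)}.$$

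This is proved in Section 6. Take $\alpha=B-1/2$ and apply part (i) at the two levels $B$ and $\beta$. Together with Theorem 3.1(i) this gives, for fixed $\beta$ and $B\to\infty$,
$$\inf\Big\{\limsup_n\Lambda_n(\beta):\ \Pi\text{ diagonal},\ \Lambda_n(B)=o(\log n)\Big\}=2B+O(\sqrt B).$$
The same holds with the constraint $\Lambda_n(B)=O(1)$.

If a prior (2.1) has $\Lambda_n(B)=o(\log n)$ for every $B$, then by Theorem 3.1(ii) its loss factor is unbounded at *every* smoothness level. The third theorem shows that nothing beyond unboundedness is forced. We write $N(\varepsilon,\mathcal F)$ for the $\varepsilon$-covering number of $\mathcal F$ in $L^2$.

**Theorem 3.3.** *Let $1\le\omega_n\to\infty$ be nondecreasing, with $\omega_n=O(\log n)$. Let $\Pi$ be diagonal, with independent geometric $J$ and inverse gamma $s^2$, and with*
$$v_j=\prod_{i=2}^j(1-1/i)^{\omega_i}.$$
*Then $\Lambda_n(\beta)=O(\omega_n)$ for every $\beta>0$. Moreover, for all $\beta,L>0$ there is $c>0$ such that the following holds with $\varepsilon_n=c(n/\omega_n)^{-\beta/q}$. For every $K>1$ there are sets $\mathcal F_n$ such that, for large $n$, $\|f_0\|_\beta\le L$ and $a\in(0,1)$,*
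$$\Pi(\|f-f_0\|\le\varepsilon_n)\ge e^{-n\varepsilon_n^2},\tag{3.1}$$
$$\Pi(f\notin\mathcal F_n)\le e^{-Kn\varepsilon_n^2},\tag{3.2}$$
$$\sup_{\varepsilon>\varepsilon_n}\log N(a\varepsilon,\{f\in\mathcal F_n:\|f-f_0\|\le\varepsilon\})\lesssim n\varepsilon_n^2\log(3/a).\tag{3.3}$$

The proof is in Section 7.

The lower bounds are specific to priors whose only hyperparameters are $s$ and $J$. Exact adaptation to every $\beta$ is possible with more hyperparameters, for instance with a separate scale for each block of coefficients, as shown by Gao and Zhou (2016).

## 4 Specific statistical settings

### 4.1 A fixed signal in Gaussian white noise

The results of van Waaij and van Zanten (2017) are stated for a fixed $f_0$, and the obstruction persists in that formulation. Say that the posterior *contracts at rate $\varepsilon_n$ at $f_0$* if $E_{f_0}\Pi(\|f-f_0\|>M_n\varepsilon_n\mid X)\to0$ whenever $M_n\to\infty$.

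**Corollary 4.1.** *Let $\Pi$ be of the form (2.1). The set of $\beta$ such that the posterior contracts at rate $n^{-\beta/(1+2\beta)}$ at every $f_0\in H^\beta$ is bounded. If $\Pi$ is diagonal with $v_j=j^{-1-2\alpha}$, this set is contained in $(0,\alpha+1/2]$.*

We prove this in Section 5.4.

### 4.2 The drift of an ergodic diffusion

Suppose that an ergodic scalar diffusion is observed on $[0,n]$, under the assumptions of Section 4.2 of van Waaij and van Zanten (2017). There, properties (3.1)–(3.3) are combined with Theorem 3.3 of van der Meulen et al. (2006) to obtain $L^2$-contraction at rate $\varepsilon_n$ for the restriction of the drift to $[0,1]$. If that restriction lies in $H^\beta$, for any $\beta>0$, the prior of Theorem 3.3 therefore gives the rate $(n/\omega_n)^{-\beta/(1+2\beta)}$. It has the same conjugacy properties as (1.1). We do not prove lower bounds for this model.

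## 5 Proof of Theorem 3.1

Write $y=\sqrt n f_0$ and $Y_j=\sqrt n\int\psi_j\,dX=y_j+Z_j$, where the $Z_j$ are independent standard normal variables under $P_{f_0}$. Put
$$\varphi(f_0,\varepsilon)=-\log\Pi(\|f-f_0\|\le\varepsilon),\qquad G_k=(\det\Sigma_k)^{1/k}.$$

### 5.1 Prior mass

Under the assumption of Theorem 3.1, the next result applies with $h=0$ and $L=1$. It implies part (iii), since $G_k\ge k^{-1-2\alpha}$ in that case.

**Theorem 5.1.** *Let $h\in L^2$, $L,B>0$ and $\omega_n=o(\log n)$. Suppose that (2.2) holds with $r=(\omega_n/n)^{B/(1+2B)}$ for all large $n$ and all $f_0\in h+LS^B$. Then*
$$G_k\le k^{-2B+o(1)}\qquad(k\to\infty),\tag{5.1}$$
*and $\varphi(h,\varepsilon)=o(\varepsilon^{-1/\beta})$ as $\varepsilon\to0$, for every $\beta<B$.*

**Proof.** By Lemma 5.3 below, $\varphi(f_0,\varepsilon)=o(\varepsilon^{-1/B}\log(1/\varepsilon))$ uniformly on the compact set $h+LS^B$. This gives the second assertion.

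For $k\ge2$ take $f_0=h+\frac L2(\pm\psi_1\pm k^{-B}\psi_k)$, with the signs chosen so that $|f_{0,1}|\ge L/2$ and $|f_{0,k}|\ge Lk^{-B}/2$. For $\varepsilon=Lk^{-B}/4$ we have $\varphi(f_0,\varepsilon)\le b_kk/2$ with $1\le b_k=o(\log k)$. Lemma 5.4 with $u=\psi_1$ and $\delta=k^B$ gives (5.1). ∎

The following is the usual evidence bound, as in Lemma 8.1 of Ghosal et al. (2000).

**Lemma 5.2.** *For $h\in L^2$ and $r,x>0$, with $P_{f_0}$-probability at least $1-x^{-2}$,*
$$\log\int\frac{dP_f}{dP_h}\,d\Pi(f)\ge-\varphi(h,r)-\tfrac12nr^2-nr\|f_0-h\|-x\sqrt n\,r.$$

**Proof.** We may assume that $\varphi(h,r)<\infty$. The log-likelihood ratio equals
$$\sqrt n\langle f-h,Z\rangle+n\langle f-h,f_0-h\rangle-\tfrac12n\|f-h\|^2.$$
Restrict the integral to $\|f-h\|\le r$ and apply Jensen's inequality to the normalized restriction of $\Pi$. The average of the first term is centred normal with variance at most $nr^2$. Chebyshev's inequality completes the proof. ∎

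Comparing the prior masses of two balls is the method of Castillo (2008). Because our prior does not depend on $n$, we can iterate the comparison over sample sizes.

**Lemma 5.3.** *If (2.2) holds at $f_0$ with radius $\varepsilon$, then for every $r>0$,*
$$\varphi(f_0,\varepsilon)\le\varphi(f_0,r)+\tfrac12(\sqrt n\,r+2)^2.\tag{5.2}$$
*Suppose that (2.2) holds with radius $(\omega_n/n)^{\beta/q}$ for all large $n$ and all $f_0$ in a compact set $\mathcal K\subset L^2$. Then $\Phi(\varepsilon)=\sup_{f_0\in\mathcal K}\varphi(f_0,\varepsilon)$ is $O(\varepsilon^{-1/\beta})$ if $\omega_n=O(1)$, and is $o(\varepsilon^{-1/\beta}\log(1/\varepsilon))$ if $\omega_n=o(\log n)$.*

**Proof.** Write the posterior mass of the $\varepsilon$-ball using likelihood ratios relative to $P_{f_0}$. The numerator has expectation $e^{-\varphi(f_0,\varepsilon)}$. Lemma 5.2 with $h=f_0$ and $x=2$ gives
$$\tfrac12\le\tfrac14+\exp\big(-\varphi(f_0,\varepsilon)+\varphi(f_0,r)+\tfrac12nr^2+2\sqrt n\,r\big).$$
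This implies (5.2), as $\log4<2$.

In the second part, every ball centred in $\mathcal K$ has positive prior mass. By compactness, $\Phi(\varepsilon)<\infty$ for all $\varepsilon>0$. By (5.2),
$$\Phi(\varepsilon)\le\Phi(2\varepsilon)+4n\varepsilon^2+4$$
whenever $n$ is large and $(\omega_n/n)^{\beta/q}\le\varepsilon$.

If $\omega_n=O(1)$, we may take $n=\lceil M\varepsilon^{-q/\beta}\rceil$ for a constant $M$. If $\omega_n=o(\log n)$, we may take $n=\lceil\delta\varepsilon^{-q/\beta}\log(1/\varepsilon)\rceil$ for any fixed $\delta>0$. In both cases this is valid for $\varepsilon$ below some $\varepsilon_0$. Apply the inequality at $\varepsilon,2\varepsilon,4\varepsilon,\dots$ until $\varepsilon_0$ is reached, and sum the geometric series. In the second case, let $\delta\downarrow0$ afterwards. ∎

**Lemma 5.4.** *Let $u$ be a unit vector in the span of $\psi_1,\dots,\psi_k$, and let $b,\delta,\varepsilon>0$. Suppose that $|f_{0,k}|>\varepsilon$, $|\langle f_0,u\rangle|\ge(1+\delta)\varepsilon$ and $\varphi(f_0,\varepsilon)\le bk/2$. Then*
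$$G_k\le b\,e^{b+1}\delta^{-2}\,u^\top\Sigma_ku.$$

**Proof.** For some $(s,J)$, the conditional prior probability of $\|f-f_0\|\le\varepsilon$ is at least $e^{-bk/2}$. Since $|f_{0,k}|>\varepsilon$, we have $J\ge k$. On this ball, $\langle f,u\rangle$ has a fixed sign and modulus at least $\delta\varepsilon$. The Gaussian tail bound therefore gives
$$\frac{\delta^2\varepsilon^2}{s^2u^\top\Sigma_ku}\le bk.$$
The density of $(f_1,\dots,f_k)$ is at most $(2\pi s^2G_k)^{-k/2}$, and an $\varepsilon$-ball in $\mathbb R^k$ has volume at most $(2\pi e\varepsilon^2/k)^{k/2}$. Hence $e^{-b}\le e\varepsilon^2/(ks^2G_k)$. Eliminating $s$ proves the lemma. ∎

### 5.2 Independent coefficients

For a diagonal prior and $\theta=(s,J)$, put
$$t_j=ns^2v_j1_{j\le J},\qquad w_j=\frac{t_j}{1+t_j},\qquad D_m=\sum_{j\le m}\log(1+t_j).$$
The marginal likelihood of $\theta$ relative to $P_0$ is
$$M_\theta=\prod_j(1+t_j)^{-1/2}\exp(w_jY_j^2/2).\tag{5.3}$$
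Given $\theta$ and the data, the variables $\sqrt nf_j$ are independent and $N(w_jY_j,w_j)$-distributed. Define
$$\bar v_j=\min_{i\le j}v_i,\qquad a_1=0,\qquad a_j=(j-1)\log(\bar v_{j-1}/\bar v_j)\ge0\quad(j\ge2).$$

**Proof of Theorem 3.1(i).** Put $\lambda=2B-1$ and $\eta=\sqrt{8q/(\beta\lambda)}$. By enlarging $C$, we may assume that $B$ is so large that $\lambda>0$ and $\eta<1/2$. Since $\bar v_k\le G_k$, (5.1) gives
$$\sum_{j=2}^k\frac{a_j}{j-1}=\log\frac{\bar v_1}{\bar v_k}\ge(2B-o(1))\log k.\tag{5.4}$$

We claim that there are arbitrarily large real $x$ with
$$\Psi(x):=\sum_{j\le x}a_j(x^{2\beta}-j^{2\beta})>\frac{2\beta}q\lambda x^q.\tag{5.5}$$
Suppose not, and let $A(x)=\sum_{j\le x}a_j$. Since $\Psi(2x)\ge(2^{2\beta}-1)x^{2\beta}A(x)$, we have $A(x)=O(x)$. For $j\le z$,
$$\int_j^z(x^{2\beta}-j^{2\beta})x^{-q-1}\,dx\ge\frac{2\beta}{qj}-\frac1z.$$
Consequently
$$\frac{2\beta}q\sum_{j\le z}\frac{a_j}j-\frac{A(z)}z\le\int_1^z\Psi(x)x^{-q-1}\,dx\le\frac{2\beta}q\lambda\log z+O(1).$$
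The bound $A(x)=O(x)$ also gives $\sum_{j\ge2}a_j/(j(j-1))<\infty$. So the left side of (5.4) is at most $\lambda\log k+O(1)$. This contradiction proves the claim.

Let $x\to\infty$ along values satisfying (5.5), and write $m=\lfloor x\rfloor$ and $A=A(x)$. Then $A\ge2\beta\lambda m/q$, and
$$\sum_{j\le m}a_jj^{2\beta}\le Ax^{2\beta}-\frac{2\beta}q\lambda x^q\le\frac{A^q}{q\lambda^{2\beta}}.$$
For the last step, note that for fixed $A$ the middle expression is maximal at $x=A/\lambda$. Take
$$n=\Big\lceil\frac{A^q}{q\lambda^{2\beta}}\Big\rceil,\qquad y_j=\sqrt{\frac{a_j}{1+\eta}}\,1_{j\le m},\qquad T=\|y\|^2=\frac A{1+\eta}.$$
Then $f_0=y/\sqrt n\in S^\beta$, and $n\rho_n(\lambda)^2\sim A$ by (2.3).

We check the conditions of Lemma 5.6. On the support of $y$ we have $v_j=\bar v_j$, which is nonincreasing. Also $T\ge\beta\lambda m/q$, so $m\le\eta^2T/8$. Condition (a) follows from Lemma 5.5. Condition (b) follows from Theorem 5.1, because $T/n\asymp T^{-2\beta}$. Hence $r_n(\beta)\ge(1-2\eta)\sqrt{T/n}$ eventually along this sequence, and
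$$\limsup_n\Lambda_n(\beta)\ge\lambda\Big(\frac{1-2\eta}{\sqrt{1+\eta}}\Big)^{q/\beta}\ge\lambda\Big(1-\frac{3q\eta}\beta\Big)\ge2B-C\sqrt B.\qquad∎$$

**Lemma 5.5.** *For all $n$, $\theta$ and $m$, we have $\sum_{j\le m}a_jw_j\le D_m$.*

**Proof.** Let $k=m\wedge J$, which we may assume is positive, and let $\ell_j=\log(1+ns^2\bar v_j)$. If $j\le k$ and $a_j>0$, then $v_j=\bar v_j$. In that case $w_j$ is the derivative of the convex function $x\mapsto\log(1+e^x)$ at $\log(ns^2\bar v_j)$. It follows that $a_jw_j\le(j-1)(\ell_{j-1}-\ell_j)$ for all $2\le j\le k$. The sum of the right-hand sides is $\sum_{j\le k}\ell_j-k\ell_k\le D_m$. ∎

**Lemma 5.6.** *Let $\Pi$ be diagonal and fix $\eta\in(0,1/2)$. Along a sequence of $n$, let $y=\sqrt nf_0$ be supported in $\{1,\dots,m\}$, with $T=\|y\|^2\to\infty$ and $m\le\eta^2T/8$. Suppose that $v_j$ is nonincreasing on the support of $y$. Put $Q=\sum w_jy_j^2$, and assume that*

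*(a) $\int\exp\big(\tfrac12((1+\eta)Q-D_m)\big)\,d\mu\le e^{o(T)}$;*

*(b) $\varphi(0,\sqrt{\delta T/n})=o(T)$ for every $\delta>0$.*

*Then $E_{f_0}\Pi\big(\|f-f_0\|\le(1-2\eta)\sqrt{T/n}\mid X\big)\to0$.*

**Proof.** By the inequalities of Kolmogorov and Chebyshev, the event
$$\mathcal E=\Big\{\max_{k\le m}\Big|\sum_{j\le k}y_jZ_j\Big|\le T^{2/3},\quad\sum_{j\le m}Z_j^2\le\eta^2T/4\Big\}$$
has probability tending to one. The weights $w_j\in[0,1]$ are nonincreasing on the support of $y$. Summation by parts thus gives $|\sum w_jy_jZ_j|\le T^{2/3}$ on $\mathcal E$, for all $\theta$ simultaneously.

On $\mathcal E$, the product of the first $m$ factors in (5.3) is therefore at most
$$\exp\big(\tfrac12(Q-D_m)+T^{2/3}+\eta^2T/8\big).$$
The product of the remaining factors has mean one and is independent of $Z_1,\dots,Z_m$. If $Q>\eta T$, then $Q-D_m\le(1+\eta)Q-D_m-\eta^2T$. By (a),
$$E_{f_0}1_{\mathcal E}\int_{Q>\eta T}M_\theta\,d\mu\le\exp\big(-3\eta^2T/8+o(T)\big).$$

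Now apply Lemma 5.2 with $h=0$, $r=\sqrt{\delta T/n}$ and $x=\sqrt T$, for a small fixed $\delta$. By (b), $\int M_\theta\,d\mu\ge e^{-\eta^2T/8}$ with probability tending to one. Hence the posterior probability of $Q>\eta T$ tends to zero.

Given the data in $\mathcal E$ and a value of $\theta$ with $Q\le\eta T$, the variable $\langle\sqrt nf,y\rangle$ is normal. Its mean is at most $\eta T+T^{2/3}$ and its variance is $Q\le T$. So it is less than $2\eta T$ with probability tending to one, uniformly. When this happens,
$$\sqrt n\|f-f_0\|\ge\frac{\langle y-\sqrt nf,y\rangle}{\|y\|}>(1-2\eta)\sqrt T.\qquad∎$$

### 5.3 Dependent coefficients

Let $\sigma_k^2$ be the smallest eigenvalue of $\Sigma_k$, and let $u_k$ be a corresponding unit eigenvector with $\langle u_k,\psi_k\rangle\ge0$. The unit vector $e_k=(u_k+\psi_k)/\|u_k+\psi_k\|$ has inner product at least $1/\sqrt2$ with both $u_k$ and $\psi_k$, and $k^{-\beta}e_k\in S^\beta$. Since $\sigma_k^2\le1/(\Sigma_k^{-1})_{kk}=\det\Sigma_k/\det\Sigma_{k-1}$,
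$$\log(G_k/\sigma_k^2)\ge(k-1)\log(G_{k-1}/G_k).\tag{5.6}$$

**Proof of Theorem 3.1(ii).** By (5.1), the right side of (5.6) has limit superior at least $2B$.

Suppose that $\limsup_n\Lambda_n(\beta)<\lambda<\infty$, and put $b=2^{q/\beta}\lambda$. Take
$$f_0=k^{-\beta}e_k,\qquad\varepsilon=\tfrac23k^{-\beta},\qquad r=1.01\,k^{-\beta},$$
and let $n$ be the smallest integer with $\rho_n(\lambda)\le\varepsilon$. For large $k$, (2.2) holds at $f_0$ with radius $\varepsilon$. Since $c_\beta<1.21$ and $q/\beta>2$,
$$nr^2/k\to1.01^2\,(3c_\beta/2)^{q/\beta}\lambda<b.$$
By Theorem 5.1, $\varphi(f_0,r)\le\varphi(0,0.01\,k^{-\beta})=o(k)$. Hence (5.2) gives $\varphi(f_0,\varepsilon)\le bk/2$ for large $k$.

Lemma 5.4 with $u=u_k$ and $\delta=1/20$, combined with (5.6), now yields $2B\le b+\log(400\,e\,b)$. So either $b\ge2B$, or $b\ge2B-\log(800\,eB)\ge2B-C\sqrt B$. Let $\lambda$ decrease to $\limsup_n\Lambda_n(\beta)$. ∎

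### 5.4 Fixed signals

**Proof of Corollary 4.1.** Let $\beta$ belong to the set in question. For $M\in\mathbb N$, let $\mathcal H_M$ be the set of $f_0\in H^\beta$ for which (2.2) holds with $r=Mn^{-\beta/q}$ for all $n\ge M$. These sets cover $H^\beta$. They are closed, because $f_0\mapsto P_{f_0}$ is continuous in total variation and the measure of a closed ball is upper semicontinuous in its centre. By Baire's theorem, some $\mathcal H_M$ contains a ball $h+LS^\beta$. Theorem 5.1 gives
$$G_k\le k^{-2\beta+o(1)},\tag{5.7}$$
which proves the second assertion.

By Lemma 5.3, also $\varphi(f_0,\varepsilon)=O(\varepsilon^{-1/\beta})$ uniformly on $h+LS^\beta$. Let $\varepsilon=Lk^{-\beta}/6$ and consider the three points $h+iLk^{-\beta}e_k$, $i\in\{-1,0,1\}$. Their inner products with $\psi_k$ are more than $4\varepsilon$ apart, and so are their inner products with $u_k$. For at least one of the points, therefore, both inner products have modulus at least $2\varepsilon$.

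Lemma 5.4 with $\delta=1$ shows that $G_k/\sigma_k^2$ is bounded. By (5.6), $G_k\gtrsim k^{-C}$ for some $C$. Applying (5.7) to any other element $\beta'$ of the set gives $\beta'\le C/2$. ∎

## 6 Proof of Theorem 3.2

From now on $J$ is finite. Besides the notation of Section 5.2 we use
$$D=\sum_j\log(1+t_j),\qquad R=\sum_j(1-w_j)y_j^2,\qquad F=\sum_jw_j.$$
The form of the inverse gamma density gives
$$-\log\mu(\tau\le s^2\le2\tau)\le C(1+1/\tau+\log_+\tau),\qquad\mu(s^2<x)\le e^{-c/x},\tag{6.1}$$
for all $\tau>0$ and all small $x$.

### 6.1 Upper bounds

We verify the two conditions of Lemma 6.1 below. Put $\lambda=1+2\alpha+\kappa\log n$ and $m=\lceil(qn/\lambda)^{1/q}\rceil$. Constants $C$ do not depend on $\alpha$, although the meaning of "large $n$" may.

*Condition (a).* Let $f_0\in S^\beta$. Give $k\in\{1,\dots,m\}$ the probability $(k^{2\beta}-(k-1)^{2\beta})/m^{2\beta}$. The mean of $k$ is at most $1+2\beta m/q$. The mean of $\sum_{j>k}y_j^2$ is at most $m^{-2\beta}\sum j^{2\beta}y_j^2\le\lambda m/q$. Hence some $k\le m$ satisfies
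$$\lambda k+\sum_{j>k}y_j^2\le\lambda(m+1).\tag{6.2}$$

Let $\gamma=\min(2\beta,1+2\alpha)$, $\tau=k^{1+2\alpha-\gamma}/m$ and $\Theta_0=\{J=k,\ \tau\le s^2\le2\tau\}$. On $\Theta_0$,
$$R-\sum_{j>k}y_j^2\le\tau^{-1}\sum_{j\le k}j^{1+2\alpha}f_{0,j}^2\le m.$$
Since $n\le\lambda m^q$, we also have on $\Theta_0$
$$1+t_k\le3\lambda m^{2\beta-\gamma}(m/k)^\gamma,\qquad1+t_j\le(1+t_k)(k/j)^{1+2\alpha}\quad(j\le k).$$
Using $\sum_{j\le k}\log(k/j)\le k$ and $k\log(m/k)\le m$, we obtain
$$D\le k\big(1+2\alpha+(2\beta-\gamma)\log m\big)+m\big(\log(3\lambda)+2\beta\big).$$
By (6.1) and the form of the law of $J$, $-2\log\mu(\Theta_0)\le2\nu k\log m+Cm$ for large $n$.

Note that $2\beta-\gamma+2\nu=q\kappa$. For large $n$ we have $q\kappa\log m\le\kappa\log n$ and $\lambda\le m$. Adding the bounds on $R$, $D$ and $-2\log\mu(\Theta_0)$, and using (6.2), we find that (a) holds with
$$T=m(\lambda+\log\lambda+C).$$

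*Condition (b), part (i) of the theorem.* Here $a_j\to1+2\alpha$, so $a_j\ge2\alpha$ for all $j$ beyond some $j_0$. Lemma 5.5 gives $F\le j_0+D/(2\alpha)$. Thus (b) holds with $\eta=1/(2\alpha)\le1/8$. Since $\lambda=1+2\alpha$, Lemma 6.1 and (2.3) give
$$\limsup_n\Lambda_n(\beta)\le\lambda\Big[(1+9\sqrt\eta)^2\Big(1+\frac{\log\lambda+C}\lambda\Big)\Big]^{q/(2\beta)}\le2\alpha+C'\sqrt\alpha.$$

*Condition (b), part (ii) of the theorem.* Fix any $\eta\in(0,1/8]$. If $J$ is Poisson, then (b) follows from $F\le J$ and the superexponential tail of $J$.

Otherwise $J$ is geometric and $q>2+2\alpha$. For large $n$, outside a set of $\mu$-measure at most $e^{-T}$, we have $J\le T\log n$ and $s^2\ge1/(T\log n)$. Since $T=n^{1/q+o(1)}$, these inequalities imply
$$\min_{j\le J}t_j\ge n(T\log n)^{-2-2\alpha}\to\infty.$$
Hence $F\le J\le\eta D$ there, and (b) holds again.

In both cases $T\sim n\rho_n(\kappa\log n)^2$. As $\eta$ is arbitrary, $\limsup_n\Lambda_n(\beta)/\log n\le\kappa$.

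It remains to prove the lemma. The use of monotone weights to control the noise uniformly is familiar from the theory of ordered smoothers (Kneip, 1994).

**Lemma 6.1.** *Let $\Pi$ be diagonal, with nonincreasing variances and $J<\infty$. Let $\eta\in(0,1/8]$ and $T=T_n\to\infty$. Suppose that for large $n$,*

*(a) $\int e^{-(D+R)/2}\,d\mu\ge e^{-T/2}$ for all $f_0\in S^\beta$;*

*(b) $\mu(F>\eta(D+T))\le e^{-T}$.*

*Then $\sup_{f_0\in S^\beta}E_{f_0}\Pi\big(\|f-f_0\|>(1+9\sqrt\eta)\sqrt{T/n}\mid X\big)\to0$.*

**Proof.** Define the nonnegative variables
$$U=\sup_{k\ge0}\Big(2\Big|\sum_{j>k}y_jZ_j\Big|-\eta\sum_{j>k}y_j^2\Big),\qquad V=\sup_{k\ge0}\sum_{j\le k}(Z_j^2-2).$$
The variable $V$ is finite and has a fixed law. The variable $U$ is stochastically smaller than $\sup_{t\ge0}(2|W_t|-\eta t)$, which is finite. So the event $\mathcal E=\{U+V\le\eta T\}$ has probability tending to one, uniformly in $f_0$.

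The sequence $(w_j)$ is a convex combination of the sequences $(1_{j\le k})$, $k\ge0$. Hence, for every $\theta$,
$$2\Big|\sum(1-w_j)y_jZ_j\Big|\le\eta R+U,\qquad\sum w_jZ_j^2\le2F+V.$$
By (5.3), the marginal likelihood $\tilde M_\theta$ relative to $P_{f_0}$ satisfies
$$-2\log\tilde M_\theta=D+R+2\sum(1-w_j)y_jZ_j-\sum w_jZ_j^2.$$
On $\mathcal E$ this is at most $(1+\eta)(D+R)+\eta T$. By (a) and Jensen's inequality,
$$\int\tilde M_\theta\,d\mu\ge e^{-(1+2\eta)T/2}\quad\text{on }\mathcal E.\tag{6.3}$$
Since $E_{f_0}\tilde M_\theta=1$, condition (b) shows that the posterior probability of $F>\eta(D+T)$ tends to zero uniformly.

For the other values of $\theta$ we have, on $\mathcal E$,
$$-2\log\tilde M_\theta\ge(1-2\eta)(D+R)-3\eta T.$$
If $D+R>(1+12\eta)T$, the right side is at least $(1+4\eta)T$. By (6.3), these values have posterior probability at most $e^{-\eta T}$. All remaining $\theta$ satisfy $R\le(1+12\eta)T$ and $F\le4\eta T$.

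Given such a $\theta$ and the data,
$$\sqrt n(f_j-f_{0,j})=-(1-w_j)y_j+w_jZ_j+\sqrt{w_j}\,\zeta_j,$$
with independent standard normal $\zeta_j$. The first sequence has squared norm at most $R$. On $\mathcal E$, the second has squared norm at most $2F+V\le9\eta T$. The squared norm of the third has mean $F$ and variance at most $2F$, so it is at most $9\eta T$ with probability tending to one uniformly. Finally, $\sqrt{1+12\eta}+6\sqrt\eta\le1+9\sqrt\eta$. ∎

### 6.2 Lower bound

Let $\kappa>0$ and fix $\eta\in(0,1/2)$. Put
$$\lambda=\frac{\kappa\log n}{1+\eta},\qquad m=\lfloor(qn/\lambda)^{1/q}\rfloor-1,\qquad y_j=\sqrt\lambda\,1_{j\le m}.$$
Then $f_0=y/\sqrt n\in S^\beta$, because $\sum_{j\le m}j^{2\beta}\le(m+1)^q/q$. Moreover $T=\lambda m\sim n\rho_n(\lambda)^2$ and $m=o(T)$.

We apply Lemma 5.6. Restricting the prior to $J=1$ shows that $\varphi(0,\varepsilon)=O(\log(1/\varepsilon))$, which gives condition (b).

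The integrand in condition (a) is at most $e^T$. By (6.1), the region $s^2<1/(T\log n)$ therefore contributes $o(1)$. Outside this region, for $j\le J\wedge m$,
$$t_j\ge\frac{nm^{-1-2\alpha}}{T\log n}=n^{(2\beta-2\alpha-1)/q+o(1)}.$$
It follows that, uniformly,
$$D_m\ge(J\wedge m)\Big(\frac{(2\beta-2\alpha-1)_+}q-o(1)\Big)\log n.$$
Also $(1+\eta)Q\le(J\wedge m)\kappa\log n$ and $\log m\sim q^{-1}\log n$. So the integrand is at most $m^{\nu J}e^{o(T)}$. Now $\int m^{\nu J}d\mu$ equals $1$ in the geometric case and $e^{O(m)}=e^{o(T)}$ in the Poisson case. This proves (a).

Lemma 5.6 gives $r_n(\beta)\ge(1-2\eta-o(1))\rho_n(\lambda)$. Letting $\eta\downarrow0$ yields $\liminf_n\Lambda_n(\beta)/\log n\ge\kappa$, which completes the proof of Theorem 3.2. ∎

## 7 Proof of Theorem 3.3

### 7.1 Prior mass

The sequence $\omega_i$ is nondecreasing and exceeds $q$ for all but finitely many $i$. Hence there is $c_0>0$ such that
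$$c_0(k/j)^q\le v_j/v_k\le(k/j)^{\omega_k}\qquad(j\le k).\tag{7.1}$$
In particular, $\tau=k^{-q}/v_k$ lies in $[c_0,k^{\omega_k}]$. By (6.1), the event $\{J=k,\ \tau\le s^2\le2\tau\}$ has prior probability at least $e^{-Ck\omega_k}$.

Fix $(s,J)$ in this event and let $\|f_0\|_\beta\le L$. Consider the cube $|f_j-f_{0,j}|\le k^{-q/2}$, $j\le k$. On this cube $\|f-f_0\|^2\le(1+L^2)k^{-2\beta}$, and by (7.1),
$$\sum_{j\le k}\frac{f_j^2}{2s^2v_j}\le\sum_{j\le k}(k^qf_{0,j}^2+1)\frac{v_k}{v_j}\le(L^2/c_0+1)k.$$
The conditional probability of the cube is therefore at least
$$e^{-(L^2/c_0+1)k}\prod_{j\le k}\Big(\frac{v_k}{\pi v_j}\Big)^{1/2}\ge e^{-Ck\omega_k},$$
where we used (7.1) and $\sum_{j\le k}\log(k/j)\le k$.

Take $k=\lceil(n/\omega_n)^{1/q}\rceil\le n$. For large $n$ we have $k^{-\beta}\le(\omega_n/n)^{\beta/q}$ and $k\omega_k\le2n(\omega_n/n)^{2\beta/q}$. So (3.1) holds if $c$ is large enough.

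### 7.2 Sieves, entropy and loss factor

We use the sieves of van Waaij and van Zanten (2017). Let $\mathcal F_n$ be the span of the first $J_n=\lceil K_1n\varepsilon_n^2\rceil$ basis functions. The geometric tail of $J$ gives (3.2) when $K_1$ is large. The set in (3.3) lies in a $J_n$-dimensional ball of radius $\varepsilon$, whose $a\varepsilon$-covering number is at most $(3/a)^{J_n}$. This proves (3.3).

Finally, take $L=1$. A Gaussian integration and (3.1) give
$$\int e^{-(D+R)/2}\,d\mu=\int e^{-n\|f-f_0\|^2/2}\,d\Pi(f)\ge e^{-3n\varepsilon_n^2/2}.$$
Since $a_j=\omega_j(j-1)\log(j/(j-1))\to\infty$, Lemma 5.5 gives $F\le j_0+D/8$ for a fixed $j_0$. Lemma 6.1 thus applies with $T=3n\varepsilon_n^2$ and $\eta=1/8$. It yields $r_n(\beta)=O(\varepsilon_n)$, that is, $\Lambda_n(\beta)=O(\omega_n)$. ∎
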